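# Server Allocation with Delayed or Partial Observation: A Constant-Factor Myopic Policy for Polynomial Costs and Slightly Increased Bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server divides the slots of each frame among $N$ queues whose backlogs it does not know exactly. We allow any arrival process and any way of observing it, provided that what is learned about the arrivals does not depend on the allocation. Holding costs grow at most like a power $p$ of the backlog. We give a randomized myopic policy that needs only the conditional law of each queue's own arrivals up to the current frame. With $s>1$ times the bandwidth, its expected cost is at most $[ps/(s-1-\ln s)]^p$ times that of the best policy with the same observations. This holds for every number of queues, horizon and discount factor. A randomized index policy satisfies a bound of the same kind with a larger constant. No extra bandwidth is needed when there is one slot per frame, the costs are also convex, the queues have independent i.i.d. arrivals with total load at most $\rho<1$, and reports are exact with arbitrary fixed delays. In that case the infinite-horizon discounted cost is within a factor of optimal that depends only on $\rho$ and $p$, from every initial state.**

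***Index Terms*—Server allocation, delayed state observation, partial observation, myopic policy, index policy, resource augmentation.**

## I. INTRODUCTION

A scheduler in a satellite or low-power wireless network seldom knows the queues it is scheduling. Reports arrive late, some are lost, and traffic is bursty. A slot granted to an empty queue is wasted, while a slot withheld from a backlogged queue adds to the holding cost. The best compromise solves a dynamic program over the joint conditional law of all queues. What one would like instead is a rule that is computed queue by queue from present beliefs and is never far from optimal.

Ehsan and Liu [1] studied this question for i.i.d. arrivals, convex costs, one slot per frame, and reports that are one frame old. They proved that a greedy index gives the optimal decision in states where the largest index is well separated from the others. They left open both a policy and a cost bound for the remaining states, and pointed to more general arrivals and state information as further goals. Outside the separated region their index can be arbitrarily bad, however much bandwidth it is given (Example 1).

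In this paper we prove guarantees that hold in every state. Throughout, costs grow at most like a power $p$, and the information about arrivals is unaffected by the allocation.

1. A myopic policy with $1+\epsilon$ times the bandwidth has cost at most $[2p(1+1/\epsilon)^2]^p$ times the optimum (Theorem 2). The arrivals may be nonstationary and dependent across time and queues. The observations may be delayed, lost or noisy, and may include forecasts. The optimal policy may exploit the entire joint law of the future, while ours uses only single-queue laws up to the current frame.
2. A randomized index policy has a constant-factor guarantee for every $\epsilon>0$ as well (Theorem 4).
3. Consider the infinite-horizon model of [1] with load at most $\rho<1$ and an arbitrary delay for each queue. There both policies are within a constant of optimal *at equal bandwidth* (Theorems 3 and 4). The constant depends only on $\rho$ and $p$.

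With exact state information, the $c\mu$ rule is optimal for linear costs [2], and its convex counterpart is optimal in heavy traffic [3]. Separation conditions for random connectivity appear in [4]. With delayed information, much of the literature concerns throughput, e.g., [5]. Liu and Modiano [6] replay a full-information policy under exact reports with delay $D$, which adds at most $D$ times the total arrival rate to the mean backlog. This does not bound the ratio to the delayed optimum, which can stay bounded as $D$ grows. The constant-factor results of [7] concern reward maximization in structured restless bandits.

The closest work comes from online scheduling with extra speed, a form of analysis due to [8]. If nothing is ever observed and each queue receives at most one packet, our problem becomes broadcast scheduling (Section IV-B). For that problem, [9] analyzed service in proportion to outstanding requests, and [10] gave the first constant ratio at speed $1+\epsilon$. Bansal, Krishnaswamy and Nagarajan [11] obtained a randomized ratio $O(1/\epsilon^2)$, using the idea of Edmonds and Pruhs [12] of favoring the latest arrivals. Shares that vary smoothly with arrival rank appear in [13].

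We take the preference for recent arrivals, and the ranking of work by arrival time, from these papers. Our setting has two further difficulties. A grant removes one packet rather than all outstanding demand, and beliefs move up and down as observations arrive. We handle both by matching our grants to those of the competing policy through a last-in-first-out stack. To our knowledge, no constant-factor guarantee was known at this level of generality.

Section II states the model, and Section III proves the main bound. Section IV treats equal bandwidth. Section V gives the index policy and examples, and Section VI concludes. The lemmas are proved in the appendices.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

### A. Problem Formulation

There are $N$ queues, and time is divided into frames $t=0,1,\dots$. During frame $t$, a batch of $a_{i,t}\in\mathbb Z_+$ packets arrives at queue $i$. These packets can be sent from frame $t+1$ on. The server grants $x_{i,t}$ slots of frame $t$ to queue $i$, and each slot carries one packet. The backlogs satisfy

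$$
\mathbf b_0=\mathbf 0,\qquad \mathbf b_{t+1}=[\mathbf b_t-\mathbf x_t]^+ +\mathbf a_t . \tag{1}
$$

An initial backlog is represented by adding it to $\mathbf a_0$.

The *bandwidth* is a real number $M>0$. Each frame has $\lfloor M\rfloor$ slots, and one more with probability $M-\lfloor M\rfloor$, independently of everything else. For integer $M$ this is the usual frame of $M$ slots. Slots may be left unused.

The observations available when $\mathbf x_t$ is chosen generate a $\sigma$-field $\mathcal G_t$, increasing in $t$. A policy chooses $\mathbf x_t$ from these observations and its own independent randomization, which includes the slot counts. Its cost is

$$
J=E\sum_{t=1}^{T}\beta^{t-1}c(\mathbf b_t),\qquad c(\mathbf b)=\sum_{i=1}^N c_i(b_i),
$$

where $0<\beta\le1$ and $T\le\infty$. We write $J^\pi(M)$ for the cost of policy $\pi$ at bandwidth $M$, and $J^*(M)$ for the infimum over all policies.

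### B. Assumptions

1. The arrivals and observations have an arbitrary known joint law, which does not depend on the policy.
2. For some $p\ge1$, each $c_i$ is nondecreasing, $c_i(0)=0$, and $c_i^{1/p}$ is subadditive on $\mathbb Z_+$.
3. $E\,c_i(a_{i,t})<\infty$ for all $i$ and $t$.

Assumption 1 covers the model of [1]. There the reported backlogs and the remembered grants determine the past arrivals, so $\mathcal G_t=\sigma(\mathbf a_0,\dots,\mathbf a_{t-2})$. It also covers reports of arrival counts subject to any delay, loss or noise unrelated to the grants.

Assumption 2 holds whenever $c_i$ is nondecreasing, $c_i(0)=0$, and $c_i(b)/b^p$ is nonincreasing. Polynomials of degree at most $p$ with nonnegative coefficients and no constant term are examples. Convexity is needed only for Theorem 3 and its index version.

The mean value theorem and the power mean inequality, applied to $c_i^{1/p}$, give

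$$
c_i(b)-c_i(b-z)\le p\,c_i(b)^{1-1/p}c_i(z)^{1/p},\qquad 0\le z\le b, \tag{2}
$$

$$
c_i(z_1+\dots+z_m)\le m^{p-1}\sum_{j=1}^m c_i(z_j). \tag{3}
$$

### C. Notations

Our policies have bandwidth $sM$ with $s>1$, and assign the slots of a frame one at a time. We index the potential slots by $k=(t,j)$, $1\le j\le\lceil sM\rceil$. The letter $t$ always denotes the frame of slot $k$.

- $I_k$ indicates that slot $k$ is present, and $r_k=EI_k$. The $r_k$ of one frame sum to $sM$.
- $\mathcal F_k$ is generated by $\mathcal G_t$ and by the policy's random draws and presence indicators before slot $k$.
- $q_{i,k}$ is the backlog of queue $i$ just before slot $k$, plus $a_{i,t}$. It is the value $b_{i,t+1}$ would take if the queue received no further slot in frame $t$. In particular, $q_{i,k}\ge b_{i,t+1}$.
- $q^u_{i,k}$ counts the packets in $q_{i,k}$ that arrived before frame $u$, when each grant sends the newest eligible packet. Thus $q^0_{i,k}=0$ and $q^{t+1}_{i,k}=q_{i,k}$.

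The newest-first order is only bookkeeping, since (1) does not depend on the order of service. Explicitly, for $u\le t$,

$$
q^u_{i,k}=\min_{u\le\tau\le t}[b_{i,\tau}-x_{i,\tau}]^+,
$$

where $x_{i,t}$ counts only the grants made before slot $k$.

## III. BOUNDS ON THE COST OF SAMPLING POLICIES

We first define a family of myopic policies and compare each member with an arbitrary policy. We then choose a member of the family and evaluate the bound.

### A. Sampling Policies

*Definition 1:* Let $g$ be a probability density on $[0,1]$. Before slot $k$, the *sampling policy with density $g$* computes the weights

$$
w_{i,u}=E\big[c_i(q^{u+1}_{i,k})-c_i(q^u_{i,k})\mid\mathcal F_k\big],\qquad 0\le u\le t,
$$

and their sum $n_k=E[c(\mathbf q_k)\mid\mathcal F_k]$. It divides $[0,n_k]$ into consecutive intervals of lengths $w_{i,u}$, ordered by $u$ and then by $i$. It draws an independent $V_k$ from $g$ and selects the pair $(i,u)$ whose interval contains $V_kn_k$. The slot, if present, goes to queue $i$. If $n_k=0$, the slot is unused.

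Thus the predicted cost of the next frame is laid out from its oldest part to its newest, and the policy serves the owner of a random point.

*Remark 1:* Given the past grants, the weights of queue $i$ depend only on $c_i$ and the conditional law of $(a_{i,0},\dots,a_{i,t})$. This is so even when the queues are dependent. The policy does not use $\beta$, $T$, or the law of later arrivals.

### B. Comparison with an Arbitrary Policy

Fix any policy with bandwidth $M$ and run it on the same arrivals and observations. Denote its grants by $\mathbf y_t$, its backlogs by $\bar{\mathbf b}_t$, and its cost by $\bar J$. The symbols $\mathbf b_t$ and $J$ refer to the sampling policy.

We adjoin all the randomization of the comparison policy, including its slot counts, to every $\mathcal F_k$. By independence, this does not change the weights.

*Definition 2:* Each queue has a stack of *tickets*. At the start of frame $\sigma\ge1$, we push $y_{i,\sigma}$ tickets stamped $\sigma$ onto stack $i$. Every grant of the sampling policy to queue $i$ removes the top ticket, if there is one. Let $\theta_{i,k}$ be the stamp on top just before slot $k$, with $\theta_{i,k}=0$ for an empty stack. The pair $(i,u)$ is *covered* if $u<\theta_{i,k}$.

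The stacks are used only in the analysis, and $\theta_{i,k}$ is $\mathcal F_k$-measurable. The first lemma bounds the uncovered packets by the backlog of the comparison policy.

*Lemma 1:* For every $i$ and $k$, with $\theta=\theta_{i,k}$,

$$
q_{i,k}-q^{\theta}_{i,k}\le\bar b_{i,t+1}.
$$

The second lemma limits the service that can go to covered packets. Let $\chi_k$ indicate that slot $k$ is present and that the selected pair is covered.

*Lemma 2:* For finite $T$, summing over the slots of frames $0,\dots,T-1$,

$$
\sum_k\beta^t\,E[\chi_kV_kn_k]\le MJ .
$$

The proofs are in Appendices A and B. Together the lemmas give the general bound.

*Theorem 1:* Let Assumptions 1–3 hold. Put

$$
A=\int_0^1 v\,g(v)\,dv,\qquad B=\sup_v\, v\,g(v).
$$

If $A>1/s$ and $B<\infty$, the sampling policy $\pi$ with density $g$ satisfies

$$
J^\pi(sM)\le\left(\frac{pB}{A-1/s}\right)^{p}J^*(M)
$$

for all $N$, $M$, $\beta$ and $T$.

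*Proof:* First let $T$ be finite, and define

$$
\Phi=\sum_k\beta^t r_k\,E\,c(\mathbf q_k).
$$

This is finite by Assumption 3 and (3). Since $\mathbf q_k\ge\mathbf b_{t+1}$, we have $\Phi\ge sMJ$.

The uncovered intervals at slot $k$ have total length

$$
m_k=\sum_iE\big[c_i(q_{i,k})-c_i(q_{i,k}^{\theta_{i,k}})\mid\mathcal F_k\big].
$$

When $n_k>0$, they correspond to a set of values of $V_k$ of Lebesgue measure $m_k/n_k$. Hence

$$
E[\chi_kV_kn_k\mid\mathcal F_k]\ge r_k(An_k-Bm_k). \tag{4}
$$

This also holds when $n_k=0$. By (2) and Lemma 1,

$$
E\,m_k\le p\,E\sum_i c_i(q_{i,k})^{1-1/p}\,c_i(\bar b_{i,t+1})^{1/p}.
$$

Apply Hölder's inequality jointly over the outcomes, queues and slots, with weights $\beta^tr_k$. This gives

$$
\sum_k\beta^tr_k\,E\,m_k\le p\,\Phi^{1-1/p}(sM\bar J)^{1/p}.
$$

Now multiply (4) by $\beta^t$, take expectations, sum over $k$, and use Lemma 2:

$$
A\Phi-pB\,\Phi^{1-1/p}(sM\bar J)^{1/p}\le MJ\le\Phi/s .
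$$

It follows that

$$
J\le\frac{\Phi}{sM}\le\left(\frac{pB}{A-1/s}\right)^p\bar J .
$$

The sampling policy does not depend on $T$, so monotone convergence extends this inequality to $T=\infty$. Taking the infimum over comparison policies completes the proof. ∎

### C. Calculating the Bound

Let $\pi_s$ be the sampling policy with $g(v)=1/(v\ln s)$ on $[1/s,1]$. Equivalently, $V_k=s^{-U_k}$ with $U_k$ uniform on $[0,1]$.

*Theorem 2:* Under Assumptions 1–3, for every $s>1$,

$$
J^{\pi_s}(sM)\le\big(pR(s)\big)^pJ^*(M),\qquad R(s)=\frac{s}{s-1-\ln s}\le\frac{2s^2}{(s-1)^2}.
$$

*Proof:* Here $A=(1-1/s)/\ln s$ and $B=1/\ln s$. Thus $A>1/s$ and $B/(A-1/s)=R(s)$.

With $x=1/s$, we have $1/R(s)=1-x+x\ln x$. This function and its derivative vanish at $x=1$, and its second derivative is at least $1$ on $(0,1]$. Therefore $1/R(s)\ge(1-x)^2/2$. ∎

For linear costs the factor is $R(s)$. It is below $6.6$ at $s=2$, below $2.5$ at $s=4$, and tends to $1$ as $s\to\infty$.

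*Remark 2:* Since the comparison holds for each finite $T$, it also holds for long-run average cost. Moreover, the optimal cost lies between $J^{\pi_s}(sM)/(pR(s))^p$ and $J^{\pi_s}(M)$. Both bounds can be estimated by simulating the myopic policy.

## IV. APPLICATIONS IN SPECIFIC SCENARIOS

Theorem 2 gives a guarantee at equal bandwidth whenever a small loss of bandwidth changes the optimal cost by at most a constant factor. We now identify cases in which this happens.

### A. Independent Arrivals and Delayed Reports

Let there be one slot per frame, and let $T=\infty$ and $\beta<1$. The batches are independent over queues and frames. Those of queue $i$ are distributed as $a_i$, with mean $\lambda_i$, and $\sum_i\lambda_i\le\rho<1$. There is a known initial backlog $\mathbf d$, which we do not count as a batch. Queue $i$ has delay $D_i\in\{0,1,\dots,\infty\}$, meaning that

$$
\mathcal G_t=\sigma(a_{i,u}:\ u\le t-1-D_i,\ 1\le i\le N).
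$$

The model of [1] is the case $D_i=1$.

*Theorem 3:* In this model, let the costs be convex and satisfy Assumptions 2 and 3. Put $\alpha=(1-\rho)/4$ and $s=1/(1-\alpha)$. Then

$$
J^{\pi_s}(1)\le C(\rho,p)\,J^*(1).
$$

The constant does not depend on $N$, $\beta$, $\mathbf d$, the delays, the batch laws, or the particular costs.

Below, $C$ denotes constants that depend only on $\rho$ and $p$. Fix a policy $\mathbf y$ with bandwidth $1$ and cost $\bar J<\infty$. We may assume $\bar J>0$, since otherwise (3) shows that every policy has zero cost. We will construct a policy with bandwidth $1-\alpha$ and cost at most $C\bar J$. It serves only as a comparison policy and need not be computed.

Let $H=1/(1-\beta)$, and define

$$
f_i=\lambda_i+(1-\beta)\sum_{t\ge1}\beta^{t-1}Ey_{i,t},\qquad L_i=1+\min\{D_i,\lfloor H/2\rfloor\},
$$

$$
\Gamma_i=E\big[c_i(a_i)\min\{L_i,\ a_i/f_i\}\big],
$$

with $\Gamma_i=0$ if $\lambda_i=0$. Note that $\sum_if_i\le2$. A batch that has not been reported cannot attract extra grants, which leads to the following lower bound.

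*Lemma 3:* $H\sum_i\Gamma_i\le2^{p+5}\bar J$.

Call a batch of queue $i$ *small* if its size is at most $f_iL_i$, and *large* otherwise. Put $\lambda_i'=E[a_i;\text{small}]$ and $\rho'=\sum_iE[a_i;\text{large}]$. Independently in each frame, the new policy acts as follows.

- With probability $\alpha$, the slot is absent.
- With probability $\mu_i=\lambda_i'+\alpha f_i$, the slot is granted blindly to queue $i$.
- With the remaining probability $\nu$, the slot is handed to a *shared system*.

We have $\nu\ge1-3\alpha-\sum_i\lambda'_i\ge\rho'+\alpha$.

Three auxiliary backlogs account for all packets.

- $S_{i,t}$ is a queue fed by the small batches and served by the blind grants.
- $W_{i,t}$ is the total size of the large batches of frames $\max(0,t-D_i),\dots,t-1$. These have not yet been reported.
- $Z_{i,t}$ is queue $i$ of the shared system. It receives $d_i$ in frame $0$. In frame $t\ge D_i$ it receives the batch of frame $t-D_i$, if that batch is large. In earlier frames it receives independent dummy arrivals with the same law.

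The shared system has i.i.d. arrivals of total rate $\rho'$, and the server knows $\mathbf Z_t$ when it assigns frame $t$. By induction on (1), the actual backlog of queue $i$ is at most $S_{i,t}+W_{i,t}+Z_{i,t}$.

*Lemma 4:* For each $i$, $\ \sum_{t\ge1}\beta^{t-1}E[c_i(S_{i,t})+c_i(W_{i,t})]\le CH\Gamma_i$.

*Lemma 5:* The shared system has a nonanticipating policy with $\sum_{t\ge1}\beta^{t-1}E\,c(\mathbf Z_t)\le C\bar J$.

Lemmas 3–5 are proved in Appendices C–E.

*Proof of Theorem 3:* By (3) and Lemmas 3–5, the policy just constructed has cost at most $C\bar J$. Hence

$$
J^*(1-\alpha)\le C\,J^*(1). \tag{5}
$$

Apply Theorem 2 with $M=1-\alpha$, so that $sM=1$. ∎

### B. Arbitrary Arrivals

In the general model, an efficient constant-factor policy at equal bandwidth should not be expected. Suppose that nothing is observed, $c_i(b)=b$, $\beta=1$, and each queue receives at most one packet. Let that packet arrive at queue $i$ in frame $t$ with probability proportional to the number of requests for page $i$ at time $t$. The expected cost is then proportional to the total response time in broadcast scheduling. That objective has no polynomial-time constant-factor approximation unless NP has randomized quasi-polynomial algorithms [14].

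Extra bandwidth can nevertheless be needed only at a few bandwidths. The following argument is in the spirit of loose competitiveness [15].

*Corollary 1:* Let Assumptions 1–3 hold with $p=1$, and let $H=\sum_{t=1}^T\beta^{t-1}<\infty$. Fix $s>1$ and $M_0>0$. For all but at most $\log_2H$ integers $j$, the bandwidth $M=M_0s^j$ satisfies

$$
J^{\pi_s}(M)\le2R(s)\,J^*(M).
$$

*Proof:* Let $J_0=\sum_{t=1}^T\beta^{t-1}E\,c(\mathbf a_{t-1})$. Every policy costs at least $J_0$ and, by subadditivity, at most $HJ_0$. Since $J^*$ is nonincreasing in the bandwidth, $J^*(M/s)>2J^*(M)$ can hold for at most $\log_2H$ values of $j$. Apply Theorem 2 at the other values. ∎

## V. NEAR-OPTIMALITY OF AN INDEX POLICY AND EXAMPLES

The policy $\pi_s$ computes its weights queue by queue, but then merges them into one list. An index policy must instead score each queue without reference to the others. We show that this restriction still permits a constant factor for every $s>1$.

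*Definition 3:* Fix $\kappa>0$. At each slot, draw one common variable $U$ uniform on $[0,1]$, and independent unit exponential variables $E_{i,u}$. The *index* of queue $i$ is the lexicographic maximum

$$
\max_{u:\,w_{i,u}>0}\left(\left\lfloor U+\frac1\kappa\ln\frac{w_{i,u}}{E_{i,u}}\right\rfloor,\ u\right),
$$

with the empty maximum equal to $-\infty$. The slot goes to the queue with the highest index, and ties go to the larger $i$. If all weights vanish, the slot is unused.

Apart from state-independent noise, the index of a queue depends only on its own weights.

*Theorem 4:* Under Assumptions 1–3, for $s>1$ and $\kappa=2s/(s-1)$, this index policy $\pi$ satisfies

$$
J^\pi(sM)\le(p\,e^{\kappa})^pJ^*(M).
$$

In the setting of Theorem 3, with the value of $s$ chosen there, it satisfies $J^\pi(1)\le C(\rho,p)J^*(1)$.

*Proof:* We show that $\pi$ is a sampling policy. Place a unit-rate Poisson process on $[0,n_k]\times(0,\infty)$. The variable $E_{i,u}/w_{i,u}$ can be realized as the height of the lowest point above the interval of $(i,u)$. Give a point of height $h$ the class $\lfloor U-\kappa^{-1}\ln h\rfloor$. The winning pair is then the one below the rightmost point of the highest class. Let $Vn_k$ be the horizontal position of that point.

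Let $h_1$ be the lowest height of all, so that $n_kh_1$ is unit exponential. The highest class consists of the points with height at most $\eta h_1$, where $\eta=e^{\kappa U'}$ and $U'$ is the fractional part of $U-\kappa^{-1}\ln h_1$. The variable $U'$ is uniform and independent of the Poisson process.

The event $V\le v$ requires that the lowest point lie to the left of $vn_k$, and that no other point of its class lie to the right. Therefore

$$
P(V\le v\mid\eta)=v\,E\big[e^{-n_kh_1(\eta-1)(1-v)}\mid\eta\big]=\frac{v}{v+\eta(1-v)}.
$$

Averaging over $\eta$ gives

$$
P(V\le v)=-\frac1\kappa\ln(1-\gamma v),\qquad\gamma=1-e^{-\kappa}.
$$

This law does not depend on the weights. So $\pi$ selects pairs with the same probabilities as the sampling policy with density $g(v)=\gamma/(\kappa(1-\gamma v))$. For this density,

$$
A=\frac1\gamma-\frac1\kappa>1-\frac1\kappa,\qquad B=\frac{e^\kappa-1}{\kappa}.
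$$

Our choice of $\kappa$ gives $A-1/s>1/\kappa$. Theorem 1 yields the first claim, and (5) then yields the second. ∎

*Example 1:* The index of [1] is the expected one-step reduction in cost from a grant. Consider two queues with Poisson arrivals of positive rates, total load below $1$, and $D_i=1$. Let $c_1(b)=Kb$ and $c_2(b)=b$. Apply this index slot by slot at any bandwidth $M'$.

From frame $1$ on, the index of queue 1 is at least $K\,P(a_1\ge\lceil M'\rceil)$, while that of queue 2 is at most $1$. For large $K$, queue 2 is never served. With $\beta=1$ the cost grows like $T^2$, whereas the optimum at bandwidth $1$ is $O(T)$.

*Example 2:* For $s>2$, a simpler index suffices. Serve the queue that maximizes

$$
\frac{E[c_i(q_{i,k})\mid\mathcal F_k]}{E_i},
$$

where the $E_i$ are fresh independent unit exponentials. This is sampling with the uniform density, for which $A=1/2$ and $B=1$. Theorem 1 gives the factor $(2ps/(s-2))^p$.

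In the model of [1] with linear cost $K_ib$, the index at the first slot of a frame is $K_i(d_i+2\lambda_i)/E_i$, where $d_i$ is the known part of the backlog. Unlike the index in Example 1, it grows as a neglected queue fills.

## VI. DISCUSSION AND CONCLUSION

For polynomially growing costs and observations unaffected by the allocation, a small fraction of extra bandwidth lets a myopic policy come within a constant factor of dynamic programming. The constant is the same for all arrival laws and all such observation mechanisms. For independent i.i.d. arrivals with exact delayed reports, convex costs and one slot per frame, the spare capacity of a stable system can take the place of the extra bandwidth.

These results do not identify an exactly optimal policy, and we do not claim that the constants are best possible. The constant in Theorem 3 grows as $\rho\to1$. The index policy of Theorem 4 has a constant exponential in $1/(s-1)$, against a polynomial one for $\pi_s$.

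Exponential holding costs are not covered. Neither are observations that depend on the grants, such as reports sent only in granted slots. In that case the stacks of Definition 2 need not be measurable with respect to the server's information, and a further idea is required.

## APPENDIX - A

*Proof of Lemma 1:* The left side counts the packets in $q_{i,k}$ that arrived in frame $\theta$ or later. If there are none, the claim is trivial. Otherwise, let $u\ge\theta$ be the earliest arrival frame among them. Let $X$ be the number of grants to queue $i$ in frames $u+1,\dots,t$ before slot $k$.

A packet from frame $u$ was waiting and eligible during all these grants. By the newest-first rule, each of them sent a packet that arrived in frame $u$ or later. No such packet could be sent earlier. Thus

$$
q_{i,k}-q^\theta_{i,k}=\sum_{\tau=u}^ta_{i,\tau}-X .
$$

Stamps are nondecreasing from the bottom of the stack to the top, so no ticket with stamp greater than $\theta$ remains. In particular, the tickets stamped $u+1,\dots,t$ have all been removed, by distinct grants counted in $X$. Hence

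$$
q_{i,k}-q^\theta_{i,k}\le\sum_{\tau=u}^ta_{i,\tau}-\sum_{\tau=u+1}^ty_{i,\tau}\le\bar b_{i,t+1},
$$

where the last step follows from (1). ∎

## APPENDIX - B

*Proof of Lemma 2:* For $1\le\sigma\le t$, let $\chi_{k,\sigma}$ indicate that slot $k$ removes a ticket stamped $\sigma$.

Suppose $\chi_k=1$. Then the slot removes a ticket with some stamp $\sigma$, and the selected pair $(i,u)$ has $u<\sigma$. The intervals are ordered by arrival frame, and $q^\sigma_{j,k}\le b_{j,\sigma}$ for every queue $j$. Therefore

$$
V_kn_k\le\sum_j\sum_{u'<\sigma}w_{j,u'}=E\Big[\sum_jc_j(q^\sigma_{j,k})\,\Big|\,\mathcal F_k\Big]\le E[c(\mathbf b_\sigma)\mid\mathcal F_k].
$$

It follows that

$$
\chi_kV_kn_k\le\sum_{\sigma=1}^t\chi_{k,\sigma}\,E[c(\mathbf b_\sigma)\mid\mathcal F_k].
$$

The variable $\chi_{k,\sigma}$ is determined by $\mathcal F_k$ and $(V_k,I_k)$. The pair $(V_k,I_k)$ is independent of $\mathcal F_k$ and $\mathbf b_\sigma$ jointly. Hence

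$$
E\big[\chi_{k,\sigma}E[c(\mathbf b_\sigma)\mid\mathcal F_k]\big]=E[\chi_{k,\sigma}\,c(\mathbf b_\sigma)].
$$

Each ticket is removed at most once. So $\sum_k\chi_{k,\sigma}\le M_\sigma$, where $M_\sigma$ is the number of slots of the comparison policy in frame $\sigma$. This number has mean $M$ and is independent of $\mathbf b_\sigma$. Since $\beta^t\le\beta^{\sigma-1}$ for $t\ge\sigma$,

$$
\sum_k\beta^tE[\chi_kV_kn_k]\le\sum_{\sigma=1}^{T-1}\beta^{\sigma-1}M\,E\,c(\mathbf b_\sigma)\le MJ. \qquad ∎
$$

## APPENDIX - C

*Proof of Lemma 3:* Fix a queue with $\lambda_i>0$ and drop the subscript $i$. For $0\le n<L$, we have $n\le D$ and $\beta^n\ge1-n/H\ge1/2$.

Let $Y_{u,n}=y_{u+1}+\dots+y_{u+n}$. These grants are chosen before the batch $a_u$ is reported, so they are independent of it. At least $[a_u-Y_{u,n}]^+$ packets of that batch are counted in $\bar b_{u+1+n}$. A convex function vanishing at $0$ is superadditive, so the costs of different batches may be added:

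$$
\sum_{t\ge1}\beta^{t-1}E\,c(\bar b_t)\ge\sum_{n<L}\beta^n\sum_{u\ge0}\beta^uE\,c([a_u-Y_{u,n}]^+). \tag{6}
$$

Now regard $u$ as an independent random variable with weights $(1-\beta)\beta^u$. The definition of $f$ gives

$$
EY_{u,n}\le\sum_{m=1}^n\beta^{-(m-1)}f\le2nf .
$$

Thus $Y_{u,n}\le4nf$ with probability at least $1/2$, independently of the batch size $a$. If also $8nf\le a$, then at least $\lceil a/2\rceil$ packets remain, and $c(\lceil a/2\rceil)\ge2^{-p}c(a)$.

The number of integers $0\le n<L$ with $8nf\le a$ is at least $\min\{L,a/f\}/8$. The right side of (6) is therefore at least

$$
H\cdot\tfrac12\cdot\tfrac12\cdot2^{-p}\cdot\Gamma/8 .
$$

Summing over the queues proves the lemma. ∎

## APPENDIX - D

*Proof of Lemma 4:* Again drop the subscript $i$ and assume $\lambda>0$.

*Small batches.* Let $F(q)=\sum_{j\le q}c(j)$. A blind grant, which occurs with probability $\mu$, lowers $F(S_t)$ by $c(S_t)$. A small batch of size $a$ then raises $F$ by at most $a\,c(S_t+a)$. By Assumption 2,

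$$
c(S_t+a)\le(1+\alpha/2)\,c(S_t)+C\,c(a).
$$

Also $\mu-(1+\alpha/2)\lambda'\ge\alpha f/2$ and $E[a\,c(a);\text{small}]\le f\Gamma$. Consequently,

$$
EF(S_{t+1})-EF(S_t)\le-\tfrac12\alpha f\,E\,c(S_t)+Cf\Gamma .
$$

All terms are finite because small batches are bounded. Telescoping shows that the time averages of $E\,c(S_t)$ are at most $C\Gamma$. The queue starts empty and has i.i.d. inputs, so $S_t$ is stochastically nondecreasing in $t$. Hence $E\,c(S_t)\le C\Gamma$ for every $t$.

*Unreported large batches.* The variable $W_t$ is a sum of $m=\min\{D,t\}$ independent terms. Each is nonzero with probability at most $\lambda/(fL)\le1/L$. Apply (3) to the nonzero terms and condition on one of them. This gives

$$
E\,c(W_t)\le m\,E[c(a);\text{large}]\;E(1+Y)^{p-1},
$$

where $Y$ is binomial with mean at most $m/L$. Binomial moments satisfy $E(1+Y)^{p-1}\le C(1+m/L)^{p-1}$, and $L\,E[c(a);\text{large}]\le\Gamma$.

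Either $L=D+1$ or $L>H/2$, so $m/L\le1+2t/H$. Therefore

$$
E\,c(W_t)\le C\Gamma(1+t/H)^p .
$$

Finally, $\sum_{t\ge1}\beta^{t-1}(1+t/H)^p\le CH$. ∎

## APPENDIX - E

*Proof of Lemma 5:* Call the shared system *ideal* if it is given a slot in every frame. We build the required policy from a stack of ideal systems. The construction is modeled on the preemptive last-come-first-served queue [16].

*Step 1: Policies for the ideal system.* With initial backlog either $\mathbf d$ or $\mathbf 0$, the ideal system has a non-idling policy of cost at most $\bar J$. To obtain it, simulate $\mathbf y$ by drawing the missing small batches at random, and follow its grants. Whenever a slot would be wasted, redirect it to a nonempty queue if one exists. By induction, the backlog never exceeds the simulated $\bar{\mathbf b}_t$.

A *cycle* begins with a frame at whose start the ideal system is empty, and ends just before the next such frame. Its first frame needs no slot. Under any non-idling policy, the number of its other frames has mean $\rho'/(1-\rho')$.

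Let $\mathbf z_j$ be the backlog after $j$ frames of a cycle, set to zero once the cycle ends. Let $v$ be the infimum of $E\sum_{j\ge1}\beta^{j-1}c(\mathbf z_j)$ over non-idling policies for one cycle.

Consider the policy above started from $\mathbf 0$. Among frames $0,\dots,m$, the expected number that begin nonempty is at most $\rho'm$, because each of them sends a packet. Summation by parts gives

$$
\sum_{t\ge0}\beta^tP(\text{a cycle begins in frame }t)\ge(1-\rho')H\ge\alpha H .
$$

A cycle beginning in frame $t$ has conditional expected cost at least $\beta^tv$. Hence $\alpha Hv\le\bar J$, and we can fix a cycle policy with cost $v'\le2\bar J/(\alpha H)$.

*Step 2: The layered policy.* Maintain a stack of *layers*, each of which is an ideal system with its own clock. The bottom layer has level $0$. It owns frame $0$, receives $\mathbf d$, runs the policy of cost at most $\bar J$, and is never removed. Each later frame is treated as follows.

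- If the shared system has no slot, the frame opens a new top layer and becomes the first frame of a cycle in that layer.
- If the shared system has a slot, the frame belongs to the current top layer, which assigns the slot.

A layer receives the arrivals of the frames it owns. Upper layers run the cycle policy and are removed when their cycle ends. Each layer thus sees i.i.d. arrivals on its own clock, and $\mathbf Z_t$ is the sum of the layers' backlogs.

*Step 3: The height of the stack.* A *waiting period* of a layer consists of the frames after one of its own frames, up to and including its next own frame.

During a waiting period, the layer is on top at the start of $1/\nu$ frames on average. All but the last of these open a new layer, and each new layer has $\rho'/(1-\rho')$ waiting periods on average. Waiting periods therefore form a branching process with mean offspring

$$
\gamma=\frac{1-\nu}{\nu}\cdot\frac{\rho'}{1-\rho'}=1-\frac{\nu-\rho'}{\nu(1-\rho')}\le1-\alpha .
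$$

Since $\nu\ge\alpha$, the following bounds hold within one waiting period, conditionally on everything before it:

- The expected number of frames that start with exactly $e$ layers above the given layer is at most $(1-\alpha)^e/\alpha$.
- The expected number of layers opened $l\ge1$ levels above it is at most $(1-\alpha)^{l-1}/\alpha$.

*Step 4: The cost.* If a layer at level $l$ has $e$ layers above it, the stack has at most $(1+l)(1+e)$ layers. By (3), we may bound $c(\mathbf Z_t)$ by charging each layer $((1+l)(1+e))^{p-1}$ times its own cost. Put

$$
K=\frac1\alpha\sum_{e\ge0}(1+e)^{p-1}(1-\alpha)^e .
$$

A layer opened in frame $t_0$ begins its $j$th waiting period no earlier than frame $t_0+j$. Its backlog equals $\mathbf z_j$ at the start of every frame of that period. By Step 3, the bottom layer is charged at most $K\bar J$ in expectation. An upper layer is charged at most $\beta^{t_0}(1+l)^{p-1}Kv'$, conditionally on its opening.

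The $j$th waiting period of the bottom layer begins no earlier than frame $j$. So the expected sum of $\beta^{t_0}$ over all layers at level $l\ge1$ is at most $H(1-\alpha)^{l-1}/\alpha$. The total cost is therefore at most

$$
K\bar J+\frac{KHv'}{\alpha}\sum_{l\ge1}(1+l)^{p-1}(1-\alpha)^{l-1}\le C\bar J. \qquad ∎
$$
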